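# Quantum lower bounds for deciding whether any itemset is frequent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Association rules mining stops when no candidate $k$-itemset is frequent. For $M_c$ candidates and precision $\epsilon$, the quantum algorithm of Yu, Gao, Wang and Wen tests this with $\tilde O(k\sqrt{M_c}/\epsilon)$ queries to database entries. Reading a classical sample of transactions over $M$ items takes $O(M\log M_c/\epsilon^2)$ queries. We show that the two advantages cannot be combined. Fix $0<\gamma<1$. Let $\epsilon$ be at least inverse polynomial in $M$ and at most a small constant times the square root of the support threshold. Suppose that $k\le M^{1-\gamma}$ and that $M_c$ lies between a sufficiently large power of $M$ and $2^k$. For worst-case candidates, sampling is then optimal among quantum query algorithms within a factor $O(\log^2M)$, and within a constant factor if a query returns a whole transaction. When all $k$-itemsets are candidates, the threshold is constant, and $k\le M/2$ exceeds a sufficiently large constant, we prove that $\Omega(M^{1-\gamma}/\epsilon^2)$ quantum entry queries are needed, even if at most one itemset is frequent.

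## I. Introduction

Many quantum algorithms for data analysis rest on two primitives [1]. Amplitude estimation finds a mean to precision $\epsilon$ with $O(1/\epsilon)$ queries, where sampling needs order $1/\epsilon^2$. Amplitude amplification searches a list in the square root of its length. Sampling has an advantage of its own, however: one sample serves exponentially many means at once.

Association rules mining (ARM) sets these advantages against each other. Its main step receives $M_c$ candidate $k$-itemsets over $M$ items and returns the $M_f$ that are frequent [2]. Yu, Gao, Wang and Wen [3] perform this step with $O(k\sqrt{M_cM_f}/\epsilon)$ queries, a bound still used as a baseline [4]. They point to the last iteration, where few candidates are frequent, as the most favorable case. Their classical comparison, $O(kM_c/\epsilon^2)$, charges each candidate separately. A classical miner can instead read its sampled transactions once [5], with $O(M\log M_c/\epsilon^2)$ queries. Can a quantum miner have both the factor $1/\epsilon$ and the logarithmic dependence on $M_c$, at least when it only has to say whether any candidate is frequent?

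The known obstacles concern long outputs. Liberty, Mitzenmacher, Thaler and Ullman [6] show that a sample is essentially the smallest summary of all itemset supports. Cornelissen, Hamoudi and Jerbi [7] rule out a quantum speedup for estimating a mean vector at low precision. Neither argument applies to a one-bit answer. There the closest tools are the $\Omega(1/\epsilon)$ counting bound of Nayak and Wu [8] and the $\Omega(M^{k/(k+1)})$ bound of Belovs and Špalek for $k$-sum [9]. Their product is still linear in $1/\epsilon$.

In this paper we show that the answer is no. Let $\sigma\le1/2$ be the support threshold, fix $c\ge1$ and $0<\gamma<1$, and let $M^{-c}\le\epsilon\le\epsilon_0\sqrt\sigma$ for a small constant $\epsilon_0$.

- Theorem 1 treats worst-case families of candidates with $k\le M^{1-\gamma}$ and $M^{c_0}\le M_c\le2^k$, for a large constant $c_0$. It matches the cost of sampling within $O(\log^2M)$.
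- Theorem 2 treats the family of all $k$-itemsets, for constant $\sigma$ and $k_0\le k\le M/2$, where $k_0$ is a large constant. It gives $\Omega(M^{1-\gamma}/\epsilon^2)$.

These results concern queries. They do not exclude savings in running time.

We hide a frequent itemset in many weak correlations, each no larger than ordinary noise, and track how many of them an algorithm has touched. This follows the recording idea of Zhandry [10] and the adversary bounds for certificate structures [9, 11]. Here a correlation is spread over many input bits, so we define "untouched" through the standard raising and lowering operators of the Boolean lattice [12]. Combining bounded independence with noise is a familiar idea in classical pseudorandomness [13].

Section II fixes the problem. Section III constructs the hard databases and proves the bounds, and Section IV concludes.

## II. Review of ARM

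A database of $N$ transactions over $M$ items is a matrix $D\in\{0,1\}^{N\times M}$. The *support* of an itemset is the fraction of transactions that contain it. An *entry query* is the oracle of [3],
$$|i\rangle|j\rangle|a\rangle\mapsto|i\rangle|j\rangle|a\oplus D_{ij}\rangle .$$
A *transaction query* returns the whole row $i$ in the same way. We do not restrict $N$, so a database can be described as a distribution on transactions with rational probabilities.

The Apriori algorithm [2] takes as candidates the $k$-itemsets whose $(k-1)$-subsets are all frequent. It stops when no candidate is frequent. We study this test for a known family $\mathcal C$ of at most $M_c$ candidates.

**Gap problem.** Given $0<\sigma\le1/2$ and $0<\epsilon\le\sqrt\sigma$, decide with success probability $2/3$ whether some candidate has support at least $\sigma+\epsilon\sqrt\sigma$, or all have support at most $\sigma$.

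The scale $\epsilon\sqrt\sigma$ is that of the error in [3]. We call an instance *unique* if at most one candidate has support above $\sigma$.

By the Chernoff bound, $O(\log(2M_c)/\epsilon^2)$ random transactions solve the gap problem. Reading them costs $M$ times as many entry queries. The algorithm of [3], with standard error reduction, uses $\tilde O(k\sqrt{M_c}/\epsilon)$ entry queries. Logarithms are binary throughout.

## III. Quantum lower bounds for ARM

We first define a problem about strings and prove that it is hard. We then encode the strings as databases and choose the parameters.

### A. Constructing the hard strings

Let $B,h,b$ be positive integers and let $m\ge1$ be a power of two. A *string with parameters* $(B,h,b,m)$ is a vector $z\in\{\pm1\}^n$, where $n=Bhbm$. It consists of $B$ *sites*. Each site has $h$ *boxes*, and each box has $b$ *cells*. A cell is a vector $u\in\{\pm1\}^m$ indexed by $i\in\mathbb F_2^{\log m}$. For a *word* $a\in\mathbb F_2^{\log m}$, put
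$$S_a(u)=\sum_i(-1)^{a\cdot i}u_i .$$
For uniform $u$, the variable $S_a/\sqrt m$ has second moment $1$ and fourth moment at most $3$. Hölder's inequality therefore gives
$$\kappa:=\mathbb E|S_a|/\sqrt m\in[1/\sqrt3,\,1].$$

A *label* $(j,a,s)$ consists of a box, a word and signs $s\in\{\pm1\}^b$. At a site, it selects the cells $u^1,\dots,u^b$ of box $j$ and gives the terms $s_lS_a(u^l)/\sqrt m$. A *pattern* $y$ has one label for each site. Its *score* $\mathrm{sc}_y(z)$ is the mean of its $Bb$ terms.

For the label of $y$ at site $\beta$, define
$$v_\beta(z)=\prod_{l=1}^b\bigl(1+s_l\operatorname{sgn}S_a(u^l)\bigr)-1,$$
with $\operatorname{sgn}0=0$. Write $v_A=\prod_{\beta\in A}v_\beta$. To *plant* $y$ is to draw $z$ with density
$$\mu_y=\prod_\beta(1+v_\beta)=\sum_{A\subseteq[B]}v_A \tag{1}$$
relative to the uniform distribution. The cells remain independent, and each term of $y$ gets the law of $|S_a|/\sqrt m$.

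A set $\mathcal Y$ of patterns is *separated* if $|\mathcal Y|\le2^{Bb/10^4}$ and any two of its patterns share both box and word on at most $B/10^4$ sites. Relative to $\mathcal Y$, a string is

- *flat* if every score has absolute value at most $1/20$;
- *peaked* if one score is within $1/20$ of $\kappa$ and all the others have absolute value at most $1/20$.

**Lemma 1.** Let $\mathcal Y$ be separated and let $Bb$ exceed a sufficiently large absolute constant. A uniform string is flat with probability at least $0.99$. A string planted with any $y\in\mathcal Y$ is peaked with probability at least $0.99$.

*Proof.* For uniform $z$, a score is a sum of $Bbm$ independent signs divided by $Bb\sqrt m$. By Hoeffding's inequality it exceeds $1/40$ in absolute value with probability at most $2e^{-Bb/3200}$. The same holds for the contribution of any fixed set of sites. A union bound proves the first claim.

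Now plant $y$. By Chebyshev's inequality, with probability $1-O(1/(Bb))$ its score is within $1/20$ of $\kappa$ and its terms have mean square at most $2$. Consider $y'\ne y$. By Cauchy–Schwarz, the sites where it shares box and word with $y$ contribute at most $\sqrt{2/10^4}<1/40$ in absolute value to its score.

Every other term of $y'$ has the same law as for uniform $z$. This is clear when the boxes differ. If the boxes agree and the words are $a\ne a'$, choose $e$ with $(a+a')\cdot e=1$. The bijection $u_i\mapsto(-1)^{a'\cdot e}u_{i+e}$ preserves $S_{a'}$ and negates $S_a$. Hence the factor $1\pm\operatorname{sgn}S_a$ does not change the law of $S_{a'}$. These terms are independent, so the same Hoeffding and union bounds finish the proof. ∎

### B. Hiding a pattern from quantum queries

Call $\mathcal Y$ *$T$-hidden* if, for every quantum algorithm making $T$ queries to $z$, the following two acceptance probabilities differ by at most $1/10$: that on a uniform string, and that on a string planted with a uniform $y\in\mathcal Y$.

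If $\mathcal Y$ is $T$-hidden and Lemma 1 applies, then telling flat strings from peaked ones takes more than $T$ queries. So does telling peaked strings from their negatives. Indeed, either algorithm would produce a difference of at least $0.32$ in acceptance probability. Both the planted distribution and its negative are within $1/10$ of the uniform one in this respect.

We work in the space of functions of $z$ with the uniform inner product. It is a tensor product over cells. Let $\Lambda_\beta$ multiply each multilinear monomial by its degree in the variables of site $\beta$. The next lemma supplies the projector that means "this label has been touched."

**Lemma 2.** For each site $\beta$ and label, there is an orthogonal projector $E_\beta$, acting only on that site, such that

1. $E_\beta1=0$;
2. $(I-E_\beta)\,v_\beta\,(I-E_\beta)=0$;
3. the average of $E_\beta$ over a uniform label is at most $6\Lambda_\beta/(hm)$ in the positive semidefinite order.

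*Proof.* Consider one cell and one word $a$. Let $\partial_i$ be the derivative of a multilinear polynomial with respect to $u_i$. Multiplication by $u_i$ is $\partial_i+\partial_i^*$, and the degree operator is $\Lambda=\sum_i\partial_i^*\partial_i$. Put $d=\sum_i(-1)^{a\cdot i}\partial_i$. Then
$$S_a=d+d^*,\qquad dd^*-d^*d=m-2\Lambda,\qquad d\Lambda=(\Lambda+1)d. \tag{2}$$
Let $P$ project onto $\ker d$. It fixes the constants and commutes with $\Lambda$.

By (2), an odd power of $d+d^*$ is a sum of terms $(d^*)^pf(\Lambda)d^{p'}$ with $p+p'$ odd. Since $dP=0=Pd^*$, each such term vanishes between two copies of $P$. On the finite spectrum of $S_a$, the sign function agrees with an odd polynomial. Therefore
$$P\,(\operatorname{sgn}S_a)\,P=0. \tag{3}$$

On homogeneous polynomials of degree $\nu\ge1$, each nonzero eigenvalue of $d^*d$ is an eigenvalue of $dd^*$ in degree $\nu-1$. By (2) it is at least $m-2\nu+2$, which exceeds $m/2$ when $\nu\le m/4$. For $\nu>m/4$ we have $4\nu/m>1$. Thus in all degrees
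$$I-P\preceq\frac2m\,d^*d+\frac4m\,\Lambda .$$
Orthogonality of characters gives $\mathbb E_a\,d^*d=\Lambda$, so $\mathbb E_a(I-P)\preceq6\Lambda/m$.

For a label $(j,a,s)$, let $I-E_\beta$ be the product of the projectors $P$ on the $b$ cells of box $j$. Property 1 is immediate. Property 2 follows by expanding $v_\beta$ and using (3). Finally, $E_\beta$ is at most the sum of the $b$ projectors $I-P$. Averaging over $a$ and $j$ gives property 3. ∎

Fix an integer $w\ge1$. For a pattern $y$, the projectors $E_\beta$ commute, and their sum counts the touched sites. Let $Q_y$ project onto counts at least $w$, and put
$$K=\sum_{j\le2w+2}\binom Bj2^{bj}.$$

**Lemma 3.** Suppose that, for uniform $y\in\mathcal Y$,

(i) $|\mathbb E_y\,v_A(z)|\le\eta$ for every $z$ and every $A$ with $1\le|A|\le2w$;

(ii) $\mathbb E_y\|Q_y\phi\|^2\le\eta\|\phi\|^2$ for every $\phi$ of degree at most $T$.

If $(T+1)K\sqrt\eta\le1/100$, then $\mathcal Y$ is $T$-hidden.

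*Proof.* Let $\psi_\tau(z)$ be the algorithm's state after $\tau$ queries. It is a unit vector for each $z$ and has degree at most $\tau$ [14]. In the phase form of the oracle,
$$\psi_{\tau+1}=U_{\tau+1}O\psi_\tau,\qquad O=\sum_{i=0}^n z_i\Pi_i,\qquad z_0=1.$$
The unitaries $U_\tau$ and the projectors $\Pi_i$ act only on the algorithm's registers.

Fix $y$. Let $R$ and $R'$ project onto counts at most $w$ and at most $w+1$. Each is a sum of projectors that specify exactly which sites are touched. By property 2 of Lemma 2, $v_A$ vanishes between two such projectors if some site of $A$ is untouched in both. Hence
$$Rv_AR=0\ \text{ for }|A|>2w,\qquad R'v_AR'=0\ \text{ for }|A|>2w+2. \tag{4}$$
Write $\|\phi\|_y^2=\langle\phi,\mu_y\phi\rangle$ for the mean squared norm under the planted distribution. Since $|v_A|\le2^{b|A|}$, equations (1) and (4) give
$$\|R'\phi\|_y\le\sqrt K\,\|\phi\|. \tag{5}$$

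Each $z_i$ belongs to one site, so a query changes the count by at most one. Consequently $[R,O]=R'[R,O]Q_y$. We also have
$$(I-R)\psi_{\tau+1}=U_{\tau+1}O(I-R)\psi_\tau-U_{\tau+1}[R,O]\psi_\tau .$$
The operators $O$ and $U_{\tau+1}$ are unitary for each $z$, so they preserve $\|\cdot\|_y$. Moreover $(I-R)\psi_0=0$, because $\psi_0$ is constant. Using (5) at each step, we get
$$e_y:=\|(I-R)\psi_T\|_y\le2\sqrt K\sum_{\tau<T}\|Q_y\psi_\tau\|.$$
The states $\psi_\tau$, as functions of $z$, do not depend on $y$. So (ii) and Minkowski's inequality give
$$(\mathbb E_y\,e_y^2)^{1/2}\le2T\sqrt{K\eta}\le1/50.$$

Let $\Pi$ be the accepting projector and let $\psi=\psi_T$. The planted acceptance probability $\|\Pi\psi\|_y^2$ is within $2e_y+e_y^2$ of
$$\|\Pi R\psi\|_y^2=\sum_{|A|\le2w}\langle R\psi,\Pi v_AR\psi\rangle,$$
where the equality uses (4). Replacing $R\psi$ by $\psi$ in this sum changes it by at most $2K\|Q_y\psi\|$. After that replacement, the term $A=\varnothing$ is the uniform acceptance probability. By (i), the other terms have total average at most $K\eta$ in absolute value. The two acceptance probabilities therefore differ by at most
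$$\frac2{50}+\frac1{50^2}+2K\sqrt\eta+K\eta<\frac1{10}.\qquad∎$$

**Lemma 4.**

(a) Suppose that $2w\le B$ and that the labels of a uniform $y\in\mathcal Y$ at any $2w$ sites are independent and uniform. Then (i) and (ii) hold with $\eta=(17T/(whm))^w$.

(b) There is an absolute constant $C_0$ with the following property. If $b=1$, $hm\ge C_0$ and $B\ge C_0\log(hm)$, then some separated set of $\lfloor2^{B/10^4}\rfloor$ patterns is $\lfloor n/C_0\rfloor$-hidden.

*Proof.* (a) Averaging over its signs makes each $v_\beta(z)$ zero, so the expectations in (i) vanish. For (ii), use $Q_y\preceq\sum_{|A|=w}\prod_{\beta\in A}E_\beta$. Independence and Lemma 2 give
$$\mathbb E_yQ_y\preceq\sum_{|A|=w}\prod_{\beta\in A}\frac{6\Lambda_\beta}{hm}\preceq\frac1{w!}\Bigl(\frac{6\sum_\beta\Lambda_\beta}{hm}\Bigr)^w .$$
In degrees at most $T$, this is at most $(6eT/(whm))^w$.

(b) Draw $J=\lfloor2^{B/10^4}\rfloor$ patterns independently and uniformly. They fail to be separated with probability at most $J^2\,2^B(hm)^{-B/10^4}$, which is below $1/3$ for large $C_0$.

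Take $w=\lfloor\delta B\rfloor$, with an absolute constant $\delta>0$ so small that $K\le J^{1/20}$ for large $B$. Put $T=\lfloor n/C_0\rfloor$. For large $C_0$, the hypotheses give
$$T+1\le n\le J^{1/40},\qquad \Bigl(\frac{17T}{whm}\Bigr)^w\le\Bigl(\frac{34}{\delta C_0}\Bigr)^w\le J^{-1/4}.$$

We use the matrix Hoeffding inequality [15]. It states that the mean of $J$ independent, centered Hermitian matrices of dimension $2^n$ and norm at most $1$ has an eigenvalue above $x$ with probability at most $2^ne^{-Jx^2/8}$. Apply it to $Q_y-\mathbb EQ_y$ with $x=J^{-1/4}$. Apply the scalar inequality, with the same $x$, to every $v_A(z)\in[-1,1]$. The total failure probability is at most
$$(2^n+2^{n+B+1})e^{-\sqrt J/8}<1/3.$$

By part (a) for the set of all patterns, some separated sample therefore satisfies (i) and (ii) with $\eta=2J^{-1/4}$. Since $(T+1)K\sqrt\eta\le\sqrt2\,J^{-1/20}\le1/100$, Lemma 3 applies. ∎

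We take $C_0$ larger than the constant in Lemma 1.

### C. Constructing the databases from the strings

Both constructions use the following *parity rule*. Suppose that some items are divided into $e$ classes and that each carries a sign. Draw one sign for each class, uniformly subject to their product being $1$. Put an item in the transaction when its sign equals that of its class. An itemset with one item from each class is then contained in the transaction with probability
$$2^{-e}(1+\text{product of its signs}). \tag{6}$$

**First construction.** Take $t$ groups of $g$ *data items*. Each data item holds a string with parameters $(B,h,1,m)$, where $h$ is a power of two. Write a label $(j,a,s)$ as $\log(2hm)$ bits, and cut it into $r$ pieces of at most $\lceil\log(2hm)/r\rceil$ bits. For each group, site and piece, introduce one *selector item* for each value of that piece.

A *choice* names one data item in each group and a pattern for it. Its itemset consists of these $t$ data items and the $tBr$ selectors that spell their labels. Its *value* is the mean of the $t$ scores. A random transaction is drawn in three steps.

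1. Draw a group $\alpha$, a site $\beta$, a box $j^*$ and a position $i$ uniformly.
2. Give each data item of group $\alpha$ its bit at $(\beta,j^*,i)$ as its sign. Write $s(-1)^{a\cdot i}$ as a product of $r$ signs, each determined by $i$ and one piece, and give these to the selectors of $(\alpha,\beta)$. Apply the parity rule to these $r+1$ classes.
3. Delete the selectors of $(\alpha,\beta)$ whose piece contradicts $j=j^*$. Include every item outside the $r+1$ classes.

By (6), the itemset of a choice has support
$$\frac{2^{-r-1}}h\Bigl(1+\frac{\text{value}}{\sqrt m}\Bigr). \tag{7}$$

**Second construction.** When all itemsets are candidates, the database itself must suppress the unintended ones. Let $q$ be a power of two, and take one string with parameters $(B,q^2,b,m)$, where $m\le q^r$ and $2^b\le q$. Give each site $r+3$ *slots*, for $\ell=(r+3)B$ slots in all. A vector $x\in\mathbb F_q^\ell$ encodes a pattern $y(x)$. At each site, two slots name the box, $\log m$ bits of the next $r$ slots name the word, and $b$ bits of the last slot name the signs. Fix a linear code $\mathcal R\subseteq\mathbb F_q^\ell$.

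The items are the edges of the complete $\ell$-partite graph whose vertices are the pairs (slot, field element). They form $k_0=\binom\ell2$ classes, one for each pair of slots. Each $x$ gives a clique with $k_0$ edges. Every other set of at least $k_0$ edges spans more than $\ell$ vertices.

A sign that depends on one slot can be attached to the edges of a fixed class containing that slot. Signs attached to the same edge are multiplied. For a rational $0<\zeta\le2^{-k_0-2}$, draw a transaction as follows.

1. With probability $\zeta$, keep each vertex independently with probability $1/2$, and take all edges between kept vertices.
2. With probability $\zeta^2$, draw a uniform $\mathbb F_2$-linear functional $\varphi$ vanishing on $\mathcal R$. Apply the parity rule with signs whose product on the clique of $x$ is $(-1)^{\varphi(x)}$.
3. With probability $\zeta^3$, draw a site, a cell number $l$ and a position $i$ uniformly. Give each edge joining that site's two box slots the bit $u^l_i$ of the box it names. Attach the one-slot factors of $s_l(-1)^{a\cdot i}$ and apply the parity rule.
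4. Otherwise take the empty transaction.

The clique of $x$ has support
$$\zeta2^{-\ell}+\zeta^22^{-k_0}\bigl(1+\mathbf 1[x\in\mathcal R]\bigr)+\zeta^32^{-k_0}\Bigl(1+\frac{\mathrm{sc}_{y(x)}(z)}{\sqrt m}\Bigr). \tag{8}$$
Put $\sigma_0=\zeta2^{-\ell}+2\zeta^22^{-k_0}$. Cliques outside the code have support at most $\sigma_0$. So does every itemset spanning more than $\ell$ vertices, since its support is at most $\zeta2^{-\ell-1}+2\zeta^2$. Cliques in the code have support at least $\sigma_0$.

In both constructions, each database entry depends on at most one bit of the strings, at a known location. Two queries to the strings therefore simulate one entry query.

### D. Complexity analysis

In both theorems $M$ is sufficiently large, and implied constants depend only on the constants fixed in the statement.

**Theorem 1.** Fix $c\ge1$ and $0<\gamma<1$. There are constants $c_0,\epsilon_0>0$ such that the following holds whenever
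$$0<\sigma\le\tfrac12,\qquad M^{-c}\le\epsilon\le\epsilon_0\sqrt\sigma,\qquad k\le M^{1-\gamma},\qquad M^{c_0}\le M_c\le2^k .$$
For each bound below, there is a family of at most $M_c$ candidate $k$-itemsets on which every quantum algorithm for the gap problem needs

(a) $\Omega(\log M_c/\epsilon^2)$ transaction queries, even on unique instances;

(b) $\Omega(M/\epsilon^2)$ entry queries, even on unique instances;

(c) $\Omega\bigl(M\log M_c/(\epsilon^2\log^2M)\bigr)$ entry queries.

*Proof.* Use the first construction with $r=\lceil4c/\gamma\rceil$. Let $h$ and $m$ be the largest powers of two with
$$h\le1/\sigma,\qquad m\le4^{-r-5}\sigma/\epsilon^2 .$$
For small $\epsilon_0$ we have $m\ge C_0$. Also $hm=\Theta(1/\epsilon^2)$ and $2hm\le M^{2c}$. Put $t_0=\lceil C_0(2c+1)\log M\rceil$, and take $c_0$ so large that $\log M_c\ge(r+1)t_0$.

In each part we will have $tg\le M/2$ and $(r+1)tB\le\log M_c\le k$. The itemset of a choice then has at most $k$ items, and there are at most $2M^{1-\gamma/2}$ selectors. Pad each candidate to size $k$ with common items present in every transaction. At most $M$ items are used.

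Draw a transaction from the construction with probability $1/2$. Take the transaction containing all items with probability $p$, and otherwise take only the padding. By (7), the support of a candidate is
$$p+\frac{2^{-r-2}}h\Bigl(1+\frac{\text{value}}{\sqrt m}\Bigr).$$
Put $\theta=0.525\kappa+0.05$. At value $\theta$ the second term is less than $\sigma$. Raising the value by $0.15$ raises the support by at least $1.2\,\epsilon\sqrt\sigma$. Hence some rational $p\in[0,\sigma]$ gives support at most $\sigma$ for values at most $\theta$, and support at least $\sigma+\epsilon\sqrt\sigma$ for values at least $\theta+0.15$. Since $\kappa\ge1/\sqrt3$,
$$\theta+0.15\le0.975\kappa-0.05. \tag{9}$$

(a) Take $t=g=1$ and $B=\lfloor\log M_c/(r+1)\rfloor\ge t_0$. The candidates are the patterns from Lemma 4(b). Flat strings give negative instances, and by (9) peaked strings give unique positive instances. With only one data item, a whole transaction depends on at most one bit. So $\Omega(Bhm)=\Omega(\log M_c/\epsilon^2)$ transaction queries are needed.

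(b) Take $t=t_0$, $g=\lfloor M/(2t)\rfloor$ and $B=1$. Regard the groups as the sites of one string with parameters $(t,gh,1,m)$. A pattern for this string is a choice, and its score is the value of that choice. Lemma 4(b) now gives $\Omega(tghm)=\Omega(M/\epsilon^2)$ as in (a).

(c) Keep $t$ and $g$ as in (b), and take $B=\lfloor\log M_c/((r+1)t)\rfloor$. If $B<t_0$, then $\log M_c=O(\log^2M)$ and (b) suffices. Otherwise Lemma 4(b) gives an outer set $\mathcal Y_0$ for parameters $(t,g,1,1)$ and an inner set $\mathcal Y_1$ for parameters $(B,h,1,m)$.

Let $F$ be the partial Boolean function that tells flat from peaked for $\mathcal Y_0$. Let $G$ equal $+1$ on strings peaked for $\mathcal Y_1$ and $-1$ on their negatives. Their quantum query complexities are $\Omega(M)$ and $\Omega(B/\epsilon^2)$. The bounded-error quantum query complexity of a block composition of partial Boolean functions is, within a constant factor, the product of their complexities [16]. Applying $G$ to each data item and $F$ to the results therefore takes $\Omega(MB/\epsilon^2)$ queries.

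An outer pattern names a data item and a sign $s_\alpha$ in each group $\alpha$. To form a candidate, take an outer pattern, and for each group take an inner pattern with all its signs multiplied by $s_\alpha$. There are at most $|\mathcal Y_0||\mathcal Y_1|^t\le M_c$ candidates.

For a given outer pattern, call a group *good* if $G$ equals $s_\alpha$ on the named item. The best score available in a good group is within $1/20$ of $\kappa$. In any other group it is within $1/20$ of zero.

If the input to $F$ is flat, every outer pattern has at most a $0.525$ fraction of good groups, so all values are at most $\theta$. If it is peaked, some outer pattern has score at least $0.95$, and hence at least a $0.975$ fraction of good groups. Some value is then at least $0.975\kappa-0.05$. By (9), the gap problem computes the composition. Since $B=\Omega(\log M_c/\log M)$, the bound follows. ∎

**Theorem 2.** Fix $c\ge1$, $0<\gamma<1$ and $0<\sigma\le1/2$. There are constants $k_0$ and $\epsilon_0>0$ such that, for
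$$k_0\le k\le M/2,\qquad M^{-c}\le\epsilon\le\epsilon_0,$$
the gap problem for the family of all $k$-itemsets needs $\Omega(M^{1-\gamma}/\epsilon^2)$ quantum entry queries, even on unique instances. For $k=k_0$, this remains true if the algorithm is given the candidates that Apriori generates at any minimum support in $(\sigma,\sigma+\epsilon\sqrt\sigma]$.

*Proof.* Use the second construction with the constants
$$r=\lceil5c\rceil,\qquad w=\lceil40c/\gamma\rceil,\qquad B=\lceil10^6w(r+3)/\gamma\rceil .$$
These determine $\ell$ and $k_0$. Fix a rational $0<\zeta\le2^{-k_0-2}\sigma$. Let $q$ and $m$ be the largest powers of two with
$$k_0q^2\le M/2,\qquad \sqrt m\le\zeta^32^{-k_0-2}/\epsilon .$$
Put $h=q^2$ and $b=\lfloor(\gamma/10)\log M\rfloor$. For small $\epsilon_0$ and large $M$, we have $1\le m\le q^r$, $2^b\le q$ and $hm=\Theta(M/\epsilon^2)$.

Let $\mathcal R$ be a Reed–Solomon code of length $\ell$ and dimension $2w(r+3)$, and let $\mathcal Y=y(\mathcal R)$. Two codewords agree in fewer than $2w(r+3)\le B/10^4$ slots. Also $|\mathcal R|\le M^{w(r+3)}\le2^{Bb/10^4}$. Thus $\mathcal Y$ is separated. The labels at any $2w$ sites are independent and uniform, so Lemma 4(a) applies.

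For $T=\lfloor hmM^{-\gamma}\rfloor$ we get $\eta\le(17M^{-\gamma})^w$ and $K=O(M^{\gamma(w+1)/5})$. Therefore
$$(T+1)K\sqrt\eta=O\bigl(M^{1+2c+\gamma(w+1)/5-\gamma w/2}\bigr)=O(M^{-c}).$$
By Lemmas 1 and 3, telling flat from peaked takes $\Omega(M^{1-\gamma}/\epsilon^2)$ queries.

Move probability $p$ from the empty transaction to the transaction containing all items. Add $k-k_0$ items present in every transaction. Any items still unused occur only in the full transactions. In (8), raising the score from $1/20$ to $1/2$ raises the support by more than $\epsilon$. We can therefore choose a rational $p\in[0,\sigma]$ such that a code clique has support at most $\sigma$ for scores at most $1/20$, and at least $\sigma+\epsilon\sqrt\sigma$ for scores at least $1/2$.

Every $k$-itemset other than a padded code clique has support at most $p+\sigma_0\le\sigma$. Thus flat strings give negative instances, and peaked strings give unique positive ones.

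Finally let $k=k_0$. A clique with one edge removed passes every parity rule with probability $2^{1-k_0}$. Its support equals that of a code clique with score $\sqrt m$, so it is frequent. Any $k_0$-itemset that is not a clique contains an unused item, or contains at most $\ell<k_0$ edges that together span more than $\ell$ vertices. In either case it has an infrequent $(k_0-1)$-subset. So Apriori's candidates are exactly the cliques, whatever $z$ is, and knowing them reveals nothing. ∎

Table I compares the bounds.

**Table I.** Queries for the gap problem. The lower bounds hold under the hypotheses of Theorem 1 in the first two rows and of Theorem 2 in the last.

| Candidates and oracle | Algorithm of [3] | Reading a sample | Quantum lower bound |
|---|---|---|---|
| Worst-case family, transactions | $\tilde O(\sqrt{M_c}/\epsilon)$ | $O(\log M_c/\epsilon^2)$ | $\Omega(\log M_c/\epsilon^2)$ |
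| Worst-case family, entries | $\tilde O(k\sqrt{M_c}/\epsilon)$ | $O(M\log M_c/\epsilon^2)$ | $\Omega\bigl(M\log M_c/(\epsilon^2\log^2M)\bigr)$ |
| All $k$-itemsets, entries | $\tilde O(kM^{k/2}/\epsilon)$ | $O(kM\log M/\epsilon^2)$ | $\Omega(M^{1-\gamma}/\epsilon^2)$ |

Taking $\epsilon=M^{-c}$ with $c$ large in Theorem 2 rules out $f(k)\operatorname{poly}(M)\,\epsilon^{-2+\delta}$ queries, for every function $f$ and every $\delta>0$. Two further points deserve comment.

*1. Restrictions of this kind are necessary.* When $M_c$ is much smaller than $(M/(k\epsilon))^2$, the algorithm of [3] beats sampling. So Theorem 1 needs a polynomial lower limit on $M_c$, and $k_0$ in Theorem 2 must grow with $c$. For fixed $k$, the subset-finding quantum walk [17], applied to the columns of a sample, uses $O(M^{k/(k+1)}\log M/\epsilon^2)$ entry queries. Hence $\gamma$ cannot be zero in Theorem 2.

*2. A consequence for formulas.* Take $m=b=1$ and $B=\lceil C_0\log h\rceil$ in Lemma 4(b). Each pattern is a conjunction of $B$ literals. Their disjunction is true on planted strings and false on flat ones. It is therefore a polynomial-size DNF formula on $n$ variables with quantum query complexity $\Omega(n)$. This may be compared with the $\Omega(n/\log n)$ bound of Beame and Machmouchi for $\mathrm{AC}^0$ [18]. We make no claim of priority for this special case.

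## IV. Conclusion

We have determined, within a factor $O(\log^2M)$, the worst-case quantum query cost of deciding whether any candidate itemset is frequent, in the parameter range of Theorem 1. It is the cost of reading a classical sample. For the family of all $k$-itemsets, at constant threshold and inverse-polynomial precision, the quadratic dependence on $1/\epsilon$ already appears at a constant $k$ and with at most one frequent itemset. The saving in precision obtained in [3] thus comes with an unavoidable cost in the number of candidates.

Two questions remain. First, the candidates in Theorem 1 are specially designed, and we do not know whether the factor $k$ in the sampling bound is needed when all $k$-itemsets are candidates. Second, our constants $c_0$ and $k_0$ are very large, and it would be useful to locate the number of candidates at which the quantum advantage ends.
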